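\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\A}{\mathcal A_{L,M}}
\newcommand{\vone}{v^{\mathrm{one}}_{L,M}}
\newcommand{\vagg}{v^{\mathrm{agg}}_{L,M}}

\title{Optimality of a single quadratic variation for estimating the variogram scale parameter of a Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

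\begin{abstract}
We study the estimation by quadratic variations of the variogram scale parameter of a Gaussian process on the line, when the smoothness is known. Aggregating several standard variations is known to reduce the variance markedly. We ask whether the best aggregate, with arbitrary real weights, beats the best single variation of the same length. We prove that it does not, at every length for non-differentiable processes and for the Mat\'ern $3/2$ and $5/2$ models, and at every sufficiently large length for any smoothness. The optimal sequence is then given by a linear system and a spectral factorization. We also show that its relative distance to the Cram\'er-Rao bound at length $L$ is equivalent to $\kappa/L$, with an explicit $\kappa<0.35$, except at half-integer smoothness, where it is exponentially small.
\end{abstract}

\section{Introduction}

\paragraph{General context}
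Let $X$ be a Gaussian process with stationary increments, observed at the points $j/n$, $j=1,\dots,n$. Suppose that its semi-variogram $V(t)=\frac12\E[(X(t)-X(0))^2]$ satisfies
\begin{equation}\label{eq:V}
V^{(2D)}(t)=V^{(2D)}(0)+(-1)^DC|t|^s+r(t),
\end{equation}
where the integer $D\ge0$ and the exponent $s\in(0,2)$ are known and $r$ is negligible at the origin. The scale parameter $C$ can be estimated in $O(n)$ operations, with no parametric model for $V$. One filters the data by a finite sequence $a$ with vanishing moments and sums the squares. The variance of this estimator depends on $a$.

\paragraph{Framework and motivation}
Aza\"is, Bachoc, Lagnoux and Nguyen \cite{ABLN} raise the problems of the optimal sequence and of its optimal order, and leave them open. They work around them by aggregating the estimators of several sequences, with the weights of \cite{BG,LR}. In their numerical study, the aggregate is clearly better than its components and comes close to the Cram\'er-Rao bound.

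This finding has two possible explanations. Several variations may carry information that no single one can extract from a window of the same length. Or the usual sequences may simply be poor choices. Hence our question: \emph{is the best aggregate better than the best single quadratic variation?}

\paragraph{State of the art on quadratic variations}
Limit theorems for quadratic variations are found in \cite{GL,IL,KW,Coeurjolly}, and \cite{ABLN} gives the joint limit law for known smoothness. The choice of sequence has been examined numerically, mostly within the elementary and Daubechies families \cite{Coeurjolly,CTV,ABLN}. When no window is imposed, optimal quadratic forms and efficient estimators are well understood; see \cite{Dahlhaus,Grebenkov} and the recent preprint \cite{Unified}. We know of no result that identifies the best sequence of a given length in model \eqref{eq:V}, or its efficiency, for a general smoothness.

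\paragraph{State of the art on optimal difference sequences}
The closest results concern the variance of a white noise in nonparametric regression. Hall, Kay and Titterington \cite{HKT} found the optimal sequences with one vanishing moment, and Dai, Tong and Tong \cite{DTT} allow several. Chan \cite{Chan} treats long-run variances. For white noise, the positivity property behind our question follows from the stability of least squares smoothing formulas, studied by Greville \cite{Greville} and, in continuous form, by Trench \cite{Trench}. The white noise problem can be solved explicitly. In our setting the spectral density is a singular aliased series, and the proofs must do without a formula for the solution.

\paragraph{Contributions of the paper}
Put $H=D+s/2$. Theorem \ref{th:main} shows that the best aggregate is matched exactly by one sequence of no greater length. This holds at all lengths and orders when $H\le5/4$. For larger $H$, it holds as soon as the length allows some sequence to come within an explicit distance of the Cram\'er-Rao bound, hence for all but finitely many lengths. The optimal sequence has the lowest order allowed. No nonlinear estimating equation on the same window improves on it (Proposition \ref{prop:local}).

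Theorem \ref{th:rate} gives the efficiency for every $H$. Among sequences of length at most $L$ and order at least $M$, the smallest asymptotic variance is the Cram\'er-Rao bound multiplied by
\[
1+\frac2\pi\,\frac{\Gamma(M-H)^2}{\Gamma(M-H-\frac12)^2}\,\frac1L+o\Big(\frac1L\Big).
\]

\paragraph{Organization of the paper}
Section \ref{sec:setting} turns the question into a least squares problem. Section \ref{sec:main} states the main theorem and Section \ref{sec:eff} deals with efficiency. Examples are worked out in Section \ref{sec:num}, and Section \ref{sec:concl} lists what remains open. The proofs are gathered in the Appendix.

\section{General setting and assumptions}\label{sec:setting}

\subsection{Assumptions on the process}

We use the infill setting of \cite{ABLN}. The process is centered, $V$ is smooth outside the origin, and \eqref{eq:V} holds with $C>0$ and $r(t)=o(|t|^{s+1/2})$. Moreover $|r^{(k)}(t)|\le(Const)\,t^{b}$ on $(0,1]$ for some $b\in(s-k,-1/2)$, where $k=2$ if $s<3/2$ and $k=3$ otherwise. The exponential, Mat\'ern $3/2$ and Mat\'ern $5/2$ models correspond to $H=1/2$, $3/2$ and $5/2$.

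These assumptions serve only to obtain formula \eqref{eq:vaa} below. Our results therefore also cover the growing domains and the drifts treated in \cite{ABLN}.

\subsection{Quadratic $a$-variations and their aggregation}

The order of a non-zero real sequence $a=(a_0,\dots,a_{L-1})$ is the least $k$ such that $\sum_ja_jj^k\ne0$. The elementary sequence $a^{(k)}$ has entries $(-1)^j\binom kj$ and order $k$. Throughout, $M$ and $L$ are integers with
\[
L>M>H+1/4,
\]
and $\A$ is the set of sequences of length at most $L$ and order at least $M$. For $a,a'\in\A$, put
\[
c_{a,a'}(j)=\frac{(-1)^{D+1}}{(s+1)\cdots(s+2D)}\sum_{k,l}a_ka'_l\,|j+k-l|^{2H},
\qquad
C_{a,n}=\frac{n^{2H-1}}{c_{a,a}(0)}\sum_{j=1}^{n-L+1}\Big(\sum_ka_kX\big(\tfrac{j+k}n\big)\Big)^2 .
\]
By \cite[Section 3]{ABLN}, the variables $\sqrt n\,(C_{a,n}/C-1)$ have a joint centered Gaussian limit, with covariances
\begin{equation}\label{eq:vaa}
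v(a,a')=\frac{2\sum_{j\in\Z}c_{a,a'}(j)^2}{c_{a,a}(0)\,c_{a',a'}(0)} .
\end{equation}
We write $v(a)=v(a,a)$. An \emph{aggregate} is a finite sum $\sum_k\alpha_kC_{a^k,n}$, where $a^k\in\A$ and the real weights $\alpha_k$ add up to one. Its normalized asymptotic variance is $\sum_{k,l}\alpha_k\alpha_lv(a^k,a^l)$. Let $\vagg$ be the infimum of this quantity over all aggregates, and let
\[
\vone=\inf_{a\in\A}v(a).
\]

We call \emph{exact model} the case where $X$ is the $D$-fold integral of a fractional Brownian motion with semi-variogram $C|t|^s$. The filtered observations then have covariances exactly $Cn^{-2H}c_{a,a'}(j)$. This is a Gaussian scale family, so its Cram\'er-Rao bound is $2C^2/n$, which corresponds to $v=2$.

\subsection{Reduction to a least squares problem}

For a frequency $\lambda\in(0,\pi]$, set $y=\lambda/2$ and $x=\sin^2y$. We regard functions of $\lambda$ as functions of $x$, and conversely. Define
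\begin{gather*}
\gamma=H+\tfrac12,\qquad \beta=M-\gamma>-\tfrac14,\qquad d=L-M-1,\\
f=\sum_{k\in\Z}|y+\pi k|^{-2\gamma},\qquad g=x^\gamma f,\qquad w=x^Mf=x^\beta g .
\end{gather*}
Up to a factor, $w$ is the spectral density of the $M$-th differences in the exact model. Since $2\gamma>1$, the function $g$ extends to a positive, even, $2\pi$-periodic $C^1$ function of $\lambda$. It is a smooth function of $x$ on $(0,1]$. We put
\[
m=\frac{\mathrm d}{\mathrm d\lambda}\log g,\qquad m_H=\sup|m|<\infty .
\]
Write $\av\varphi=\frac1\pi\int_0^\pi\varphi\,\mathrm d\lambda$ and $\|\varphi\|^2=\av{\varphi^2}$. The condition $\beta>-1/4$ means that $\|w\|<\infty$. Let $P_d$ be the space of real polynomials in $x$ of degree at most $d$, and $P_d^+$ the cone of those that are non-negative on $[0,1]$. Finally, let $\hat a(\lambda)=\sum_ja_j\exp(ij\lambda)$.

\begin{lemma}\label{lem:red}
One has
\begin{equation}\label{eq:ls}
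1-\frac2{\vagg}=\min_{q\in P_d}\|1-qw\|^2,
\qquad
1-\frac2{\vone}=\min_{q\in P_d^+}\|1-qw\|^2 .
\end{equation}
The minimizers, denoted by $q^*$ and $q^+$ respectively, are unique and non-zero. The value $\vagg$ is attained by an aggregate of $a^{(M)},\dots,a^{(L-1)}$. The value $\vone$ is attained exactly by the sequences for which $|\hat a|^2$ is proportional to $x^Mq^+$.
\end{lemma}

Thus aggregation brings no gain if and only if $q^*\ge0$ on $[0,1]$.

\begin{rmk}
This positivity is not automatic. The optimal weights can be negative, as in Section \ref{sec:num}, and the property fails for general spectral densities. For instance, take $d=1$ and let $w$ equal $3$ near $x=1/4$, equal $1$ near $x=1/2$, and be very small elsewhere. Then $q^*$ is close to $(8x-1)/3$, which is negative at $0$.
\end{rmk}

\section{Aggregation versus a single sequence}\label{sec:main}

\subsection{Main results}

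\begin{theorem}[A single sequence is optimal]\label{th:main}
Assume one of the following conditions:
\begin{enumerate}
\item[(i)] $H\le5/4$, which includes $D=0$ with any $s\in(0,2)$;
\item[(ii)] some $a\in\A$ satisfies $2m_H^2\,(v(a)-2)<1$.
\end{enumerate}
Then $q^*>0$ on $[0,1]$. Consequently
\[
\vone=\vagg ,
\]
and every optimal sequence has order exactly $M$.

For all $H$ and $M$, condition (ii) holds when $L$ is large enough. If $H\ge1/2$, it holds as soon as some $a\in\A$ satisfies
\begin{equation}\label{eq:crit}
v(a)<2+\frac{\pi^2}{2(2H+1)^2}.
\end{equation}
\end{theorem}

When the theorem applies, the non-convex minimization of $v(a)$ takes two steps. First solve the linear system
\[
\sum_{l=0}^d\av{x^{k+l}w^2}q_l=\av{x^kw},\qquad k=0,\dots,d,
\]
for the coefficients of $q^*$. Then factor $x^Mq^*=|\hat a|^2$.

The smallest admissible order is $M_0=\lfloor H+1/4\rfloor+1$, and $M=M_0$ imposes no further restriction on the sequences. The next result settles this case for the three models simulated in \cite{ABLN}.

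\begin{cor}\label{cor:matern}
If $H\in\{1/2,3/2,5/2\}$ and $M=M_0$, then $\vone=\vagg$ for every $L>M$.
\end{cor}

\subsection{Elements of comparison with other local procedures}

One could hope to do better with a non-quadratic function of the window. Consider the exact model. Let $Y_j\in\R^{d+1}$ be the vector of $M$-th differences of the observations $j,\dots,j+L-1$, multiplied by $n^H$.

\begin{prop}\label{prop:local}
Let $G(Y_1)$ be square integrable under the true value $C$. Assume that $S=\frac{\mathrm d}{\mathrm dC'}\E_{C'}[G(Y_1)]\big|_{C'=C}$ is not zero. Then
\[
\liminf_{n\to\infty}\frac1{nC^2S^2}\Var\Big(\sum_{j=1}^{n-L+1}G(Y_j)\Big)\ge\vagg .
\]
\end{prop}

The left-hand side is the normalized sandwich variance of the estimating equation built on $G$. This covers power variations, and marginal or conditional composite likelihoods of the vectors $Y_j$. Under the conditions of Theorem \ref{th:main}, one quadratic variation does at least as well as all of them.

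\section{Efficiency of the optimal sequence}\label{sec:eff}

\subsection{Distance to the Cram\'er-Rao bound}

For $D\ge1$, define the Euler-Frobenius polynomial $A_D$, of degree $2D$, by
\[
\sum_{k\ge1}k^{2D+1}z^{k-1}=\frac{A_D(z)}{(1-z)^{2D+2}}.
\]
Its roots are simple and negative, and form $D$ reciprocal pairs \cite{Schoenberg}. Let $-\varrho_D$ be the root in $(-1,0)$ that is closest to $-1$. For example, $\varrho_1=2-\sqrt3$.

\begin{theorem}[Sharp loss of efficiency]\label{th:rate}
Fix $H$ and $M$, and let $L\to\infty$. The following hold for $v_L=\vone$ and for $v_L=\vagg$.

\smallskip\noindent
{\bf 1)} If $M\ne H+1/2$, then
\[
v_L=2\Big(1+\frac\kappa L+o\Big(\frac1L\Big)\Big),
\qquad
\kappa=\frac2\pi\,\frac{\Gamma(M-H)^2}{\Gamma(M-H-\frac12)^2}>0 .
\]
{\bf 2)} If $M=H+1/2$ and $D\ge1$, then $(v_L-2)/\varrho_D^{2L}$ stays between two positive constants.

\smallskip\noindent
{\bf 3)} If $M=1$ and $H=1/2$, then $v_L=2$.
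\end{theorem}

Since $v_L$ is non-increasing, the Cram\'er-Rao bound can always be approached, and it is attained only in case 3). This explains why the numerical study of \cite{ABLN} found no other exactly efficient sequence.

\subsection{Choice of the order and of the length}

\begin{rmk}[Order]
For $M=M_0$, the constant $\kappa$ does not depend on $D$. Indeed, $\beta=(1-s)/2$ if $s<3/2$, and $\beta=(3-s)/2$ otherwise.
\[
\begin{array}{c|ccccc}
s&0^+&1/2&1&3/2&2^-\\\hline
\kappa&0.203&0.073&0&0.348&0.203
\end{array}
\]
By the log-convexity of $\Gamma$, the function $|\Gamma(\beta+\frac12)/\Gamma(\beta)|$ decreases on $[-1/4,0]$ and increases on $[0,\infty)$. It takes the same value at $-1/4$ and $3/4$. Hence $\kappa<0.35$, and $\kappa$ is continuous at $s=3/2$ although $M_0$ jumps there. For $\beta\neq0$, one more vanishing moment multiplies $\kappa$ by $(1+\frac1{2\beta})^2>1$.

The formal value $H=-1/2$ corresponds to white noise. It gives $2\kappa=1$ for $M=1$ and $2\kappa=9/4$ for $M=2$, which are the constants of \cite{HKT} and \cite{DTT}.
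\end{rmk}

\begin{rmk}[Length]
In the exact model, put $n'=n-L+1$. The unbiased multiple of $C_{a,n}$ has variance
\[
\frac{2C^2}{n'}\sum_{|j|<n'}\Big(1-\frac{|j|}{n'}\Big)\frac{c_{a,a}(j)^2}{c_{a,a}(0)^2}\le\frac{C^2v(a)}{n'} .
\]
In case 1), the optimal sequence of length $L\sim\sqrt{\kappa n}$ therefore gives a variance at most $\frac{2C^2}n\big(1+(2+o(1))\sqrt{\kappa/n}\big)$.
\end{rmk}

\section{Numerical examples}\label{sec:num}

For $H=1/2$, $3/2$ and $5/2$, the function $g$ equals respectively
\begin{equation}\label{eq:gs}
1,\qquad\frac{2+\cos\lambda}3=1-\frac{2x}3,\qquad\frac{66+52\cos\lambda+2\cos2\lambda}{120}.
\end{equation}
All the values below thus come from exact computations.

\paragraph{Exponential model}
Take $M=2$, which removes a linear drift, and $L=4$. Then $v(a^{(2)})=3$ and $v(a^{(3)})=35/9$. The best aggregate is $\frac52C_{a^{(2)},n}-\frac32C_{a^{(3)},n}$, with variance $5/2$. Despite the negative weight, $q^*\propto5-4x$ is positive. The sequence $(1,-1.618,0.236,0.382)$ has the same variance. It is the three-term sequence of \cite{HKT} applied to the increments.

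\paragraph{Mat\'ern $3/2$ model}
Take $M=2$. The functions $1-qw$ are the cosine polynomials of degree at most $L-2$ that equal $1$ when $\cos\lambda=-2$. With $T_k$ the Chebyshev polynomials, the Cauchy-Schwarz inequality shows that their least squared norm is $(1+2\sum_{k=1}^{L-2}T_k(2)^2)^{-1}$. Corollary \ref{cor:matern} gives
\[
v^{\mathrm{one}}_{L,2}=2+\Big(\sum_{k=1}^{L-2}T_k(2)^2\Big)^{-1}.
\]
For $L=4$ one finds $q^*\propto15-7\cos\lambda$. The table compares the resulting sequence with three sequences that are aggregated in \cite{ABLN}.
\[
\begin{array}{c|cccc}
a&a^{(2)}&a^{(3)}&\text{Daubechies, order 2}&(1,-2.248,1.495,-0.248)\\\hline
v(a)&2.250&2.556&2.802&2.019
\end{array}
\]

\section{Conclusion}\label{sec:concl}

In the cases covered by Theorem \ref{th:main}, the whole benefit of aggregation is obtained from one well-chosen sequence. That sequence is computable and has the lowest order allowed. Its loss of efficiency at large lengths is known for every smoothness.

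We have not proved that $\vone=\vagg$ in full generality. For each $H>5/4$ and each $M$, finitely many short lengths may escape condition (ii). We know of no counterexample and conjecture that there is none. For fields in dimension two, the Fej\'er-Riesz factorization is not available and the answer may be different.

\appendix
\section{Proofs}

A prime denotes a derivative in $x$ and a dot a derivative in $\lambda$. Note that $\dot x=\sqrt{x(1-x)}$.

\subsection{Proof of the result of Section \ref{sec:setting}}

\begin{proof}[Proof of Lemma \ref{lem:red}]
By scaling,
\[
\int_\R\Big(\cos(t\omega)-\sum_{l=0}^D\frac{(-1)^l(t\omega)^{2l}}{(2l)!}\Big)\frac{\mathrm d\omega}{|\omega|^{2\gamma}}=(-1)^{D+1}(Const)\,|t|^{2H}.
\]
The constant is positive, because the Taylor remainder of the cosine has a fixed sign. Insert this in the definition of $c_{a,a'}$. The polynomial part disappears since $M\ge D+1$. Periodizing the integral gives
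\[
c_{a,a'}(j)=(Const)\int_{-\pi}^\pi\exp(ij\lambda)\,\hat a\,\overline{\hat a'}\,f\,\mathrm d\lambda .
\]
By Parseval's identity, $v(a,a')=2\av{h_ah_{a'}}$ with $h_a=|\hat a|^2f/\av{|\hat a|^2f}$. An aggregate thus has variance $2\|\sum_k\alpha_kh_{a^k}\|^2$.

By the Fej\'er-Riesz theorem \cite[Section 1.2]{Szego}, the functions $|\hat a|^2$ with $a\in\A$ are exactly the $x^Mq$ with $q\in P_d^+\setminus\{0\}$. The elementary sequences correspond to the monomials. So the $h_a$ are the functions $qw$ with $q\in P_d^+$ and $\av{qw}=1$. Their affine combinations are the functions $qw$ with $q\in P_d$ and $\av{qw}=1$, and the elementary sequences already produce all of these.

For $q\neq0$ we have $\min_t\|1-tqw\|^2=1-\av{qw}^2/\|qw\|^2$, and the best $t$ has the sign of $\av{qw}$. This proves \eqref{eq:ls} and identifies the optimal sequences. The minimizers are projections on closed convex sets, so they are unique. They are non-zero because $\av w>0$.
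\end{proof}

\subsection{Preliminary results}

Put $U=xg'/g$. For $x<1$ this equals $m\tan y$, so $U$ extends continuously to $[0,1]$ with $U(0)=0$.

\begin{lemma}\label{lem:g}\leavevmode
\begin{enumerate}
\item[(a)] If $1/2<\gamma<1$, then $U$ is non-decreasing and $U(1)\le1/2$.
\item[(b)] If $\gamma\ge1$, then $m_H\le2\gamma/\pi$.
\item[(c)] If $1\le\gamma\le2$, then $0\le-g'/g\le\gamma/(3-2x)$ on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the classical formulas
\[
|z|^{-2\gamma}=(Const)\int_0^\infty\frac{t^{1-2\gamma}\,\mathrm dt}{z^2+t^2},
\qquad
\sum_{k\in\Z}\frac1{(y+\pi k)^2+t^2}=\frac{\sinh2t}{2t\,(\sinh^2t+x)} .
\]
The substitution $\sinh^2t=xu$ yields
\[
f=(Const)\int_0^\infty\big(\operatorname{arsinh}\sqrt{xu}\,\big)^{-2\gamma}\frac{\mathrm du}{1+u}.
\]
For $t=\operatorname{arsinh}\sqrt{xu}$, the derivative of $\log t$ with respect to $\log x$ is $\tanh t/(2t)$, which decreases. The integrand is therefore log-convex in $\log x$. By H\"older's inequality, so is $f$. Hence $U=\gamma+xf'/f$ is non-decreasing.

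Let $Z(b)=\sum_{j\ge0}(2j+1)^{-b}$. Then $Z(2\gamma+2)\ge1$ and $Z(2\gamma)\le1+\frac1{4H}$. Expanding $f$ to second order at $y=\pi/2$, we get
\[
-\frac{f'(1)}{f(1)}=\frac{4\gamma(2\gamma+1)}{\pi^2}\,\frac{Z(2\gamma+2)}{Z(2\gamma)}
\ge\frac{16H(2H+1)(H+1)}{\pi^2(1+4H)}\ge H .
\]
Thus $U(1)\le\gamma-H=1/2$.

\smallskip
(b) and (c). Fix $y\in(0,\pi/2)$. List the numbers $|y+\pi k|$ in increasing order, as $y_{2l}=l\pi+y$ and $y_{2l+1}=(l+1)\pi-y$. Let $J$ be a random index with probabilities proportional to $y_j^{-2\gamma}$. Put $W=(-1)^J/y_J$ and $\mu_\gamma=\E W$. Differentiation gives
\[
-m/\gamma=\mu_\gamma-\cot y,\qquad\partial_\gamma\mu_\gamma=-2\Cov(W,\log y_J).
\]
We claim that $\mu_\gamma$ is non-decreasing in $\gamma$. As $\log y_j$ increases with $j$, it is enough to check that $\E[W\mid J\ge j]\le\E W$ for all $j$. The conditional mean of $W$ on the pair $\{2l,2l+1\}$ is
\[
\frac1{y_{2l}}\,\frac{1-\tau_l^{2\gamma+1}}{1+\tau_l^{2\gamma}},\qquad\tau_l=\frac{y_{2l}}{y_{2l+1}}<1 .
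\]
It is positive, and it decreases with $l$ because $y_{2l}$ and $\tau_l$ increase. This settles even $j$ and shows that $\E W>0$. For odd $j$, the alternating series test gives $\E[W\mid J\ge j]<0$. The claim follows.

Hence $-g'/(\gamma g)$ is non-decreasing in $\gamma$. By \eqref{eq:gs}, it equals $0$ at $\gamma=1$ and $1/(3-2x)$ at $\gamma=2$. This is (c). For $\gamma\ge1$ we also obtain $0\le-m/\gamma\le1/y-\cot y\le2/\pi$, which is (b).
\end{proof}

For $\xi\in[0,1]$, define the following functions of $x$:
\[
\Phi=\frac{\sqrt{x(1-x)}}{x-\xi},\qquad
K=\frac{x(1-\xi)+\xi(1-x)}{4(x-\xi)^2},\qquad
\sigma=\frac{x-\xi}{x(1-\xi)+\xi(1-x)} .
\]
Direct computation shows that
\begin{equation}\label{eq:K}
\dot\Phi=-2K,\qquad
4K=1+\Phi^2+\frac{\xi(1-\xi)}{(x-\xi)^2},\qquad
\frac1{x-\xi}=4\sigma K,\qquad|\sigma|\le1 .
\end{equation}
The next identity allows us to test the optimality conditions against a derivative of the minimizer. A device of this kind is used for orthogonal polynomials in \cite[Section 7.2]{Szego}.

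\begin{lemma}\label{lem:ibp}
Let $q$ be a polynomial, $h=qw$ and $e=1-h$. Assume that $\xi=1$, or that $0<\xi<1$ and $h'(\xi)=0$, or that $\xi=0$ and $q(0)=0$. Then
\begin{equation}\label{eq:ibp}
\av{\big(e(\xi)^2-e^2\big)K}=\av{e\,\frac{x(1-x)h'}{x-\xi}} .
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:hprime}
xh'=w\,\big(xq'+(\beta+U)q\big).
\end{equation}
In each of the three cases, both integrands in \eqref{eq:ibp} are $O(1+x^{2\beta})$, hence integrable. The function $F=(e(\xi)^2-e^2)\Phi$ is $C^1$ on $(0,\pi)$. By \eqref{eq:K}, $\dot F/2$ is the right integrand minus the left one. Near $x=1$, we have $F=O(\sqrt{1-x})$. Near $x=0$, we have $F=O(x^{1/2}+x^{1/2+2\beta})$ if $\xi>0$, and $F=O(x^{1/2+\beta})$ if $\xi=0$. Since $\beta>-1/4$, $F$ vanishes at both ends.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $h=q^+w$ and $e=1-h$. If $q^+(\xi)=0$ for some $\xi\in[0,1]$, then
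\begin{equation}\label{eq:zero}
0<\av{hK}\le\av{h^2K}\le\av{eh\,m\Phi}<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Write $q=q^+$. Optimality on the cone gives $\av{eh}=0$, and $\av{ewp}\le0$ for all $p\in P_d^+$. We draw three consequences.
\begin{enumerate}
\item[(1)] If $p\in P_d$ and $p/q$ is bounded on $[0,1]$, then $\av{ewp}=0$. Indeed $tq\pm p\in P_d^+$ for large $t$.
\item[(2)] If $\zeta\in(0,1)$ is a zero of $q$, then $\av{eh/(x-\zeta)}=0$. Indeed $\zeta$ has even multiplicity, so $q\,(1+t/(x-\zeta))^2\in P_d^+$ for all real $t$, and we let $t\to0$ from both sides.
\item[(3)] The function $qK$ belongs to $P_d^+$. (Note that $4K=1/x$ if $\xi=0$, and $4K=1/(1-x)$ if $\xi=1$.) Hence $\av{hK}$ and $\av{h^2K}$ are finite and positive, and
\[
I:=-\av{ehK}=\av{h^2K}-\av{hK}\ge0 .
\]
\end{enumerate}
Let $j$ be the multiplicity of $\xi$. Put $\theta=2j$ if $0<\xi<1$, and $\theta=4j$ otherwise. In all cases $\theta\ge4$. Consider
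\[
p=\frac{x(1-x)q'}{x-\xi}-\theta qK\in P_d .
\]
The choice of $\theta$ cancels the leading pole of $p/q$ at $\xi$. The remaining poles of $p/q$ in $[0,1]$ are simple, and lie at zeros of $q$ in $(0,1)$. By (1) and (2), $\av{ewp}=0$. Now \eqref{eq:hprime} gives
\[
\frac{x(1-x)h'}{x-\xi}=wp+\theta hK+\beta h\,\frac{1-x}{x-\xi}+h\,m\Phi .
\]
If $\xi>0$, then $\av{eh(1-x)/(x-\xi)}=0$, by (2) and $\av{eh}=0$. If $\xi=0$, this quantity is $\av{eh(4K-1)}=-4I$.

Lemma \ref{lem:ibp} applies with $e(\xi)=1$, and $1-e^2=h^2+2eh$. It yields
\[
\av{h^2K}+\big(\theta-2+4\beta\mathbf 1_{\{\xi=0\}}\big)I=\av{eh\,m\Phi}.
\]
The coefficient of $I$ is positive since $\beta>-1/4$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:red}, the stated consequences follow from $q^*>0$ on $[0,1]$. Note also that if $q^+$ has no zero in $[0,1]$, then it is interior to $P_d^+$, so that $q^*=q^+>0$.

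\medskip\noindent
{\bf 1)} \emph{The case $H<1/2$.} Let $q=q^*$, $h=qw$ and $e=1-h$. Then $\av{ewp}=0$ for all $p\in P_d$, and in particular $\av h=\|h\|^2>0$. So it is enough to show that $q$ has no zero in $[0,1]$.

Suppose it has one. Here $\beta>0$, so $e$ is continuous on $[0,1]$. It equals $1$ at $0$ and at the zero of $q$. If $\max e^2=1$, let $\xi$ be that zero. Otherwise, let $\xi$ be a point where $e^2$ is maximal, which is not $0$. In both cases $e(\xi)^2=\max e^2\ge1$, and $\xi$ satisfies the assumption of Lemma \ref{lem:ibp}. By that assumption and \eqref{eq:hprime},
\[
p=(1-x)\,\frac{xq'+(\beta+U(\xi))q}{x-\xi}
\]
belongs to $P_d$. Moreover, by \eqref{eq:K},
\[
\frac{x(1-x)h'}{x-\xi}=wp+hRK,\qquad R=4(1-x)\big(U-U(\xi)\big)\sigma .
\]
Lemma \ref{lem:g}(a) gives $0\le R\le2$, and \eqref{eq:ibp} becomes
\[
\av{\big[e(\xi)^2-e^2-Re(1-e)\big]K}=0 .
\]
Where $e\notin[0,1]$, the bracket is non-negative. Where $e\in[0,1]$, it is at least $1-e^2-2e(1-e)=h^2$. Since $h(0)=0$ and $\av h>0$, we have $0<h<1$ on some interval. The integral is thus positive, a contradiction.

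\medskip\noindent
{\bf 2)} \emph{The case $1/2\le H\le5/4$.} If $\ell$ is affine and positive on $[b,c]$, then
\begin{equation}\label{eq:aff}
\frac{4(x-b)(c-x)}{(c-b)\,\ell(x)}\le\int_b^c\frac{\mathrm dt}{\ell(t)},\qquad b<x<c .
\end{equation}
Indeed, write $x=b+\tau(c-b)$. Then
\[
\frac{\ell(x)}{\tau(1-\tau)}=\frac{\ell(b)}\tau+\frac{\ell(c)}{1-\tau}\ge\big(\sqrt{\ell(b)}+\sqrt{\ell(c)}\big)^2 .
\]
The mean of $\ell^{-1/2}$ on $[b,c]$ is $2/(\sqrt{\ell(b)}+\sqrt{\ell(c)})$, and its square is at most the mean of $1/\ell$. This proves \eqref{eq:aff}.

Suppose that $q^+(\xi)=0$, and use the notation of Lemma \ref{lem:zero}. We have $m\Phi=RK$, where now $R=4x(1-x)\sigma g'/g$. For $x<\xi$, one has $0\le-\sigma\le\frac{\xi-x}{\xi(1-x)}$. For $x>\xi$, one has $0\le\sigma\le\frac{x-\xi}{x(1-\xi)}$. Lemma \ref{lem:g}(c), together with \eqref{eq:aff} on $[0,\xi]$ and on $[\xi,1]$, gives $-R_-\le R\le R_+$, where
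\[
R_+=\gamma\int_0^\xi\frac{\mathrm dt}{3-2t},\qquad R_-=\gamma\int_\xi^1\frac{\mathrm dt}{3-2t}.
\]
Since $h\ge0$, we have $ehR=(h-h^2)R\le R_+h+R_-h^2$. Then \eqref{eq:zero} implies
\[
0<\av{h^2K}\le(R_++R_-)\av{h^2K}.
\]
But $R_++R_-=\frac\gamma2\log3\le\frac78\log3<1$. So $q^+$ has no zero in $[0,1]$.

\medskip\noindent
{\bf 3)} \emph{Condition (ii).} Suppose again that $q^+(\xi)=0$. By \eqref{eq:K}, \eqref{eq:zero} and the Cauchy-Schwarz inequality,
\[
\tfrac12\|h\|\,\|h\Phi\|\le\tfrac14\big(\|h\|^2+\|h\Phi\|^2\big)\le\av{h^2K}\le m_H\|e\|\,\|h\Phi\| .
\]
As $0<\|h\Phi\|<\infty$, we get $\|h\|^2\le4m_H^2\|e\|^2$. Now $\|e\|^2=1-2/\vone$ by \eqref{eq:ls}, and $\|h\|^2=2/\vone$ because $\av{eh}=0$. Hence $2m_H^2(\vone-2)\ge1$, which contradicts (ii).

\medskip\noindent
{\bf 4)} \emph{Validity of (ii).} For $\eta>0$, the function $1/(w+\eta)$ extends to a continuous non-negative function on $[0,1]$. It is therefore a uniform limit of polynomials that are non-negative on $[0,1]$. Moreover $\|w\|<\infty$, and $\|1-w/(w+\eta)\|\to0$ as $\eta\to0$. By \eqref{eq:ls}, $\vone\to2$ as $L\to\infty$, so (ii) holds for large $L$. Finally, \eqref{eq:crit} implies (ii) by Lemma \ref{lem:g}(b).
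\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
By Theorem \ref{th:main}, it is enough to treat $\vagg$. Put $\varepsilon_d(w)=\min_{q\in P_d}\|1-qw\|$, so that $\vagg=2/(1-\varepsilon_d(w)^2)$.

\medskip\noindent
{\bf 1)} Here $\beta\ne0$. We first replace $w$ by $x^\beta$ and use the classical Jacobi expansion of a power. With $b=2\beta-\frac12>-1$, the Jacobi polynomials
\[
J_k=\frac1{k!}\,x^{-b}(1-x)^{1/2}\frac{\mathrm d^k}{\mathrm dx^k}\Big[x^{k+b}(1-x)^{k-1/2}\Big]
\]
give a complete orthogonal system $(x^\beta J_k)_{k\ge0}$ for the norm $\|\cdot\|$. For $k\ge1$, by \cite[Section 4.3]{Szego},
\[
\pi\|x^\beta J_k\|^2=\frac{\Gamma(k+2\beta+\frac12)\,\Gamma(k+\frac12)}{2(k+\beta)\,k!\,\Gamma(k+2\beta)}\sim\frac1{2k}.
\]
To compute $\av{x^\beta J_k}$, integrate by parts $k$ times. The boundary terms vanish because $\beta>-1/2$, and we find
\[
\pi\av{x^\beta J_k}=\frac{\Gamma(\beta+k)}{\Gamma(\beta)\,k!}\int_0^1x^{\beta-1/2}(1-x)^{k-1/2}\,\mathrm dx
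=\frac{\Gamma(\beta+\frac12)}{\Gamma(\beta)}\,\frac{\Gamma(k+\frac12)}{(k+\beta)\,k!}.
\]
Thus $\av{x^\beta J_k}^2/\|x^\beta J_k\|^2\sim\kappa/k^2$. Summing over $k>d$ gives $\varepsilon_d(x^\beta)^2\sim\kappa/d$.

The functions $g$ and $1/g$ are even, periodic and $C^1$ in $\lambda$. By Jackson's theorem, there are $p_j,\tilde p_j\in P_j$ such that $|p_jg-1|$ and $|\tilde p_j/g-1|$ are at most $(Const)/j$ everywhere. Multiply the optimal polynomial for $x^\beta$ by $p_j$, and the optimal polynomial for $w$ by $\tilde p_j$. A projection of the constant $1$ has norm at most $1$. Hence, for $1\le j\le d$,
\[
\varepsilon_{d+j}(x^\beta)-\frac{(Const)}j\le\varepsilon_d(w)\le\varepsilon_{d-j}(x^\beta)+\frac{(Const)}j .
\]
The choice $j=\lfloor d^{3/4}\rfloor$ yields $\varepsilon_d(w)^2\sim\kappa/d\sim\kappa/L$.

\medskip\noindent
{\bf 2)} Here $\beta=0$ and $\gamma=D+1$. With $z=\exp(i\lambda)$, one has $w=g=z^{-D}A_D(z)/(2D+1)!$, see \cite{Schoenberg}. The poles of $1/g$ are simple, so its Fourier coefficients are $O(\varrho_D^{|k|})$. Truncating its Fourier series gives $\varepsilon_d(w)=O(\varrho_D^d)$.

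Conversely, for any $q\in P_d$, the function $1-qw$ is a Laurent polynomial in $z$ of degree at most $L-2$, equal to $1$ at $z=-\varrho_D$. By the Cauchy-Schwarz inequality,
\[
1\le\|1-qw\|^2\sum_{|k|\le L-2}\varrho_D^{2k}\le(Const)\,\varrho_D^{-2L}\,\|1-qw\|^2 .
\]
{\bf 3)} Here $w=1$, so $\varepsilon_d(w)=0$.
\end{proof}

\subsection{Proof of the remaining results of Section \ref{sec:main}}

\begin{proof}[Proof of Corollary \ref{cor:matern}]
The case $H=1/2$ falls under condition (i). If $L=M+1$, then $q^*$ is a positive constant. In the other cases we check \eqref{eq:crit}, using \eqref{eq:gs}.

For $H=3/2$, the values $c_{a,a}(0)$ and $c_{a,a}(1)$ for $a=a^{(2)}$ are proportional to $4$ and $1$, and the later ones vanish. So $v(a)=9/4<2+\pi^2/32$.

For $H=5/2$ and $L\ge5$, take $a=(3,-10,12,-6,1)$, for which $|\hat a|^2\propto x^3(10-6\cos\lambda)$. The non-zero values $c_{a,a}(0),\dots,c_{a,a}(3)$ are proportional to $504$, $59$, $-68$, $-3$. Hence
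\[
v(a)=2+\frac{4\,(59^2+68^2+3^2)}{504^2}<2.128<2+\frac{\pi^2}{72}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
The vector $Y_1$ is non-degenerate since $w>0$. Let $G_2(Y_1)$ be the projection of $G(Y_1)$ on the second Wiener chaos. Diagonalizing this quadratic form, we write
\[
G_2(Y)=\sum_k\eta_k\Big((b_k^\top Y)^2-\E_C\big[(b_k^\top Y_1)^2\big]\Big).
\]
The score of $Y_1$ with respect to $C$ lies in the second chaos. Replacing $G$ by $G_2$ therefore leaves $S$ unchanged, and $CS=\sum_k\eta_k\E_C[(b_k^\top Y_1)^2]$. By the orthogonality of the chaoses, this replacement does not increase the variance of $\sum_jG(Y_j)$.

Each $b_k^\top Y_j$ is $n^H$ times the data filtered by a sequence of $\A$. So $(nS)^{-1}\sum_jG_2(Y_j)$ is a centered aggregate, whose weights $\eta_k\E_C[(b_k^\top Y_1)^2]/(CS)$ add up to one. Its variance multiplied by $n/C^2$ converges to a limit that is at least $\vagg$.
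\end{proof}

\begin{thebibliography}{99}

\bibitem{ABLN} J.-M. Aza\"is, F. Bachoc, A. Lagnoux and T. M. N. Nguyen. Semi-parametric estimation of the variogram scale parameter of a Gaussian process with stationary increments. \emph{ESAIM Probab. Stat.}, 24:842--882, 2020. arXiv:1806.03135.

\bibitem{BG} J. M. Bates and C. W. J. Granger. The combination of forecasts. \emph{Oper. Res. Q.}, 20:451--468, 1969.

\bibitem{Chan} K. W. Chan. Optimal difference-based variance estimators in time series: a general framework. \emph{Ann. Statist.}, 50:1376--1400, 2022.

\bibitem{CTV} A. Chronopoulou, C. Tudor and F. Viens. Variations and Hurst index estimation for a Rosenblatt process using longer filters. \emph{Electron. J. Stat.}, 3:1393--1435, 2009.

\bibitem{Coeurjolly} J.-F. Coeurjolly. Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. \emph{Stat. Inference Stoch. Process.}, 4:199--227, 2001.

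\bibitem{Dahlhaus} R. Dahlhaus. Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.}, 17:1749--1766, 1989.

\bibitem{DTT} W. Dai, X. Tong and T. Tong. Optimal-$k$ difference sequence in nonparametric regression. arXiv:2211.15087, 2022.

\bibitem{Unified} Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. Preprint, arXiv:2612.19977, 2026.

\bibitem{Grebenkov} D. S. Grebenkov. Optimal and sub-optimal quadratic forms for non-centered Gaussian processes. arXiv:1307.0185, 2013.

\bibitem{Greville} T. N. E. Greville. On stability of linear smoothing formulas. \emph{SIAM J. Numer. Anal.}, 3:157--170, 1966.

\bibitem{GL} X. Guyon and J. Le\'on. Convergence en loi des $H$-variations d'un processus gaussien stationnaire sur $\R$. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 25:265--282, 1989.

\bibitem{HKT} P. Hall, J. W. Kay and D. M. Titterington. Asymptotically optimal difference-based estimation of variance in nonparametric regression. \emph{Biometrika}, 77:521--528, 1990.

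\bibitem{IL} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:407--436, 1997.

\bibitem{KW} J. T. Kent and A. T. A. Wood. Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. \emph{J. Roy. Statist. Soc. Ser. B}, 59:679--699, 1997.

\bibitem{LR} F. Lavancier and P. Rochet. A general procedure to combine estimators. \emph{Comput. Statist. Data Anal.}, 94:175--192, 2016.

\bibitem{Schoenberg} I. J. Schoenberg. \emph{Cardinal Spline Interpolation}. SIAM, 1973.

\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\bibitem{Trench} W. F. Trench. On the stability of midpoint smoothing with Legendre polynomials. \emph{Proc. Amer. Math. Soc.}, 18:191--199, 1967.

\end{thebibliography}
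\end{document}
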